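# A Short Proof of the Convergence Rate for Bayesian Generalized Linear Models with a Symmetric Tensor Predictor

Claude

*Autonomous unpublished manuscript*

This article gives a short, self-contained proof of the theorem of Guhaniyogi and Guha on posterior contraction in generalized linear models (GLMs) with a scalar response and a symmetric tensor predictor. We cut the parameter space into small cubes and bound the posterior mass of each by one application of Hölder's inequality. Because the likelihood ratio is monotone, each cube can be represented by the value of its linear predictor nearest to the truth. No general contraction theorem, existence theorem for tests or Hellinger entropy bound is needed. The argument recovers the original constants and shows that two of the five original assumptions are unnecessary. In particular, the theorem extends to Poisson regression.

**KEYWORDS**
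Hellinger distance; Monotone likelihood ratio; Posterior convergence rate; Spike-and-slab prior; Symmetric tensor

## 1 | INTRODUCTION

Brain connectomes and other undirected networks are recorded as symmetric arrays whose indices are labeled nodes. When such an array is used to predict a scalar outcome, it often has many more cells than there are subjects. Guha and Rodriguez (2018) address this for matrices by combining low-rank structure with a spike-and-slab prior on the nodes. Convergence rates for Bayesian tensor regression without symmetry appear in Suzuki (2014) and Guhaniyogi (2017). For symmetric tensors and GLM responses, Guhaniyogi and Guha (n.d.), henceforth GG, establish a near optimal Hellinger rate in their Theorem 3.

The only proof of that theorem known to us is the original one. It verifies the hypotheses of Proposition 1 of Jiang (2007), a general contraction result in the testing tradition of Ghosal et al. (2000). One part bounds the Hellinger entropy of a sieve by Taylor expansion, which requires a growth condition on the link. Another bounds the prior concentration using Anderson's lemma, a binomial expansion and estimates for the roots of an auxiliary polynomial. Lighter general theorems are available (Walker et al., 2007; Jiang, 2014), but their rates are also obtained from covers by small Hellinger or $L_1$ balls. Such covers are the source of the growth condition, since nearby parameters can give distant densities when the linear predictor is large.

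Our proof keeps a grid and a prior mass bound, but it does not need the pieces of the grid to have small Hellinger diameter. On each piece we round the linear predictor *toward the truth*. One explicit likelihood ratio then controls the whole piece, however fast the link grows. The only prior mass we need is that of a single piece, which we bound by its volume times the minimum of the density.

Several ingredients have earlier sources. Summing fractional powers of posterior masses over a cover is an idea of Walker (2004) and Walker et al. (2007). Our Hölder step is closest to Proposition 1 of Jiang (2014), which is proved with minimax tests, and we bound the denominator by Jensen's inequality as he does. The square root of the likelihood ratio of a closest pair comes from the testing theory of Le Cam and Birgé; see Goldenshluger et al. (2015) for a version for exponential families. Lemma 1 is an instance of the monotone likelihood ratio property (Karlin and Rubin, 1956). Baraud and Chen (2020) obtain risk bounds that do not depend on the exponential family, for $\rho$-estimators and by VC theory. Our contribution is the rounding argument, together with the comparison in Lemma 2 that makes it work for every link. None of the cited results is used as a step in the proof.

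Section 2 describes the model and the prior. Section 3 states the results, and Section 4 concludes. The proofs are in the two appendices.

## 2 | PROBLEM SETTING

### 2.1 | Notations

Fix the tensor order $D\ge2$. A symmetric tensor on $V$ nodes with zero diagonal is determined by its cells in $\mathcal K=\{\boldsymbol k=(k_1,\dots,k_D):1\le k_1<\dots<k_D\le V\}$, and $|\mathcal K|\le V^D/D!$. We write $\|\cdot\|$ for the Euclidean norm, and $\phi$ and $\Phi$ for the standard normal density and distribution function. A number $v$ lies *between* $u$ and $w$ if $u\le v\le w$ or $w\le v\le u$.

### 2.2 | Modeling Framework

For each $w\in\mathbb R$, let
$$f_w(y)=\exp\{a(w)y+b(w)+c(y)\}$$
be a probability density with respect to a measure $\nu_y$. The functions $a$ and $b$ are continuously differentiable, and $a'$ never vanishes. Integrals with no measure displayed are with respect to $\nu_y$. The Hellinger distance $d$ within this family is given by
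$$d(u,v)^2=\int\big(\sqrt{f_u}-\sqrt{f_v}\big)^2=2-2\int\sqrt{f_uf_v}.$$

The data $\mathcal D_n=\{y_i,\boldsymbol X_i\}_{i=1}^n$ are i.i.d. The predictor has an arbitrary law $\nu_{\boldsymbol X}$ under which $|x_{\boldsymbol k}|\le1$ for all $\boldsymbol k$. The true and fitted conditional densities are $g_0(y|\boldsymbol X)=f_{\alpha_0(\boldsymbol X)}(y)$ and $g_\theta(y|\boldsymbol X)=f_{\alpha_\theta(\boldsymbol X)}(y)$, where
$$\alpha_0(\boldsymbol X)=\sum_{\boldsymbol k\in\mathcal K}x_{\boldsymbol k}\sum_{r=1}^{R_0}\gamma^{(r)}_{0,k_1}\cdots\gamma^{(r)}_{0,k_D},\qquad \alpha_\theta(\boldsymbol X)=\sum_{\boldsymbol k\in\mathcal K}x_{\boldsymbol k}\sum_{r=1}^{R}\lambda_r\gamma^{(r)}_{k_1}\cdots\gamma^{(r)}_{k_D}.\tag{1}$$
Here $\theta=(\boldsymbol\lambda,\boldsymbol\gamma)\in\{0,1\}^R\times\mathbb R^{RV}$ and $R_0<R<V$. Node $h$ carries the vectors $\tilde{\boldsymbol\gamma}_h=(\gamma_h^{(r)})_{r\le R}$ and $\tilde{\boldsymbol\gamma}_{0,h}=(\gamma_{0,h}^{(r)})_{r\le R}$, where $\gamma_{0,h}^{(r)}=0$ for $r>R_0$. With this padding, $g_0=g_{\theta_0}$ for $\theta_0=((1,\dots,1),\boldsymbol\gamma_0)$.

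### 2.3 | Prior Structure

The prior $\Pi$ is that of GG. Independently over the nodes given $\Delta$,
$$\tilde{\boldsymbol\gamma}_h\sim\zeta_hN(\boldsymbol 0,\boldsymbol I)+(1-\zeta_h)\delta_{\boldsymbol0},\qquad\zeta_h\sim Ber(\Delta),\qquad\Delta\sim U(0,1).$$
Independently of these and over $r$, $\lambda_r\sim Ber(\pi_r)$ with $\pi_r\sim Beta(1,r^\eta)$, for a fixed $\eta>1$. Thus $\Pi(\lambda_r=1)=1/(1+r^\eta)$, and all the $\zeta_h$ equal $1$ with probability $E\Delta^V=1/(V+1)$.

## 3 | CONVERGENCE RATE ANALYSIS

The loss for a conditional density $g$ is the integrated Hellinger distance,
$$d_H(g,g_0)^2=\iint\big(\sqrt{g(y|\boldsymbol X)}-\sqrt{g_0(y|\boldsymbol X)}\big)^2\,\nu_y(dy)\,\nu_{\boldsymbol X}(d\boldsymbol X).$$
We write $E_g$ for expectation when the sample is drawn from $g$ and $\nu_{\boldsymbol X}$.

### 3.1 | Framework and Main Results

The quantities $V=V_n$, $R=R_n$, $R_0$, $\boldsymbol\gamma_0$ and $\nu_{\boldsymbol X}$ may depend on $n$, while the family $\{f_w\}$ is fixed. We need two facts about this family. The first says that a likelihood ratio designed for one alternative works at least as well for a more distant one.

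**Lemma 1** *If $v$ lies between $u$ and $w$, then*
$$\int f_w\sqrt{f_u/f_v}\le\int\sqrt{f_uf_v}\qquad\text{and}\qquad d(u,v)\le d(u,w).$$

The second says that a small step toward a bounded value $u$ preserves a fixed fraction of the distance from $u$, up to a small error. The starting point $w$ need not be bounded.

**Lemma 2** *For each $B>0$ there is a constant $K$ such that, for all large $n$ and all $|u|\le B$:*

*(i) $\int f_u^2/f_w\le1+K/n$ whenever $|w-u|\le1/n$;*

*(ii) $d(u,w)\le\frac94d(u,v)+\sqrt{K/n}$ whenever $v$ lies between $u$ and $w$ and $|w-v|\le1/n$.*

In the main theorem, the assumptions keep the labels they have in GG.

**Theorem 3** *Let $0<\epsilon_n<1$ and $n\epsilon_n^2\to\infty$. Suppose that*

*(a) $R_nV_n\log V_n=o(n\epsilon_n^2)$,*

*(b) $R_nV_n\log(1/\epsilon_n^2)=o(n\epsilon_n^2)$,*

*(e) $\limsup_{n\to\infty}\sum_{h=1}^{V_n}\|\tilde{\boldsymbol\gamma}_{0,h}\|<\infty$.*

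*Then, for all large $n$,*
$$E_{g_0}\Pi\{d_H(g_\theta,g_0)>4\epsilon_n\mid\mathcal D_n\}<e^{-n\epsilon_n^2}.$$

**Remark 1:** Theorem 3 contains the theorem of GG. They state the bound $4e^{-n\epsilon_n^2}$ and also assume that some sequence $C_n$ satisfies
$$\text{(c)}\ \ R_nV_n\log H(R_nC_n^D)=o(n\epsilon_n^2),\qquad\text{(d)}\ \ 1-\Phi(C_n)\le e^{-4n\epsilon_n^2}\ \text{ for large }n,$$
where $H(\kappa)=1+\kappa\sup_{|w|\le\kappa}|a'(w)|\sup_{|w|\le\kappa}|b'(w)/a'(w)|$. These two conditions exclude Poisson regression with the log link. There $H(\kappa)=1+\kappa e^\kappa$, and (d) forces $C_n^2\ge n\epsilon_n^2$ for large $n$, so (c) fails.

**Remark 2:** In GG, condition (e) is printed with "$\le\infty$" but is used in the proof as boundedness, which is how we state it. The theorem is false if (e) is read as vacuous. To see this, take normal regression with $D=2$, fixed $R$ and $V$, and a predictor whose only nonzero cell in $\mathcal K$ equals $t$ and has true coefficient $1/t$. For fixed $n$, as $t\to0$, the posterior tends to the prior by dominated convergence, while $d_H(g_\theta,g_0)\to d(0,1)>0$ for every $\theta$. So there is no contraction if $t=t_n\to0$ fast enough.

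**Corollary 4** *Assume (e), $V_n=O(n^\xi)$ with $0<\xi<1$, and $R_n=O((\log n)^{z_1})$. For every GLM of Section 2.2, the conclusion of Theorem 3 holds with $\epsilon_n=n^{-(1-\xi)/2}(\log n)^z$ for any $z>(z_1+1)/2$.*

Indeed, the left sides of (a) and (b) are $O(n^\xi(\log n)^{z_1+1})$, and $n\epsilon_n^2=n^\xi(\log n)^{2z}$. The choice $z=z_1/2+1$ gives the rate that GG state for normal, logistic and probit regression.

## 4 | CONCLUSION

The convergence rate for symmetric tensor GLMs follows from a grid, the monotonicity of a one-parameter exponential family and Hölder's inequality. The growth of the link plays no role, and the true rank enters only through padding with zeros. Our comparison of distances uses a fixed bound on the true linear predictor. It would be of interest to learn how fast that bound may grow for a given family, and whether a similar rounding can handle an unknown dispersion parameter.

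## APPENDIX A

Let $\psi(z)=\log\int e^{zy+c(y)}$. This function is convex, and $\psi(a(w))=-b(w)$. Since $a'$ never vanishes, $a$ is strictly monotone, and $\psi=-b\circ a^{-1}$ is finite and continuously differentiable on the open interval $a(\mathbb R)$.

**Proof of Lemma 1**

Put $t=\{a(u)-a(v)\}/2$. Then
$$\log\int f_w\sqrt{f_u/f_v}=\psi(a(w)+t)-\psi(a(w))+\tfrac12\{b(u)-b(v)\}.$$
By convexity, $\psi(z+t)-\psi(z)$ is nondecreasing in $z$ if $t\ge0$ and nonincreasing if $t\le0$. Since $t\{a(w)-a(v)\}\le0$, the integral is at most its value at $w=v$, which is $\int\sqrt{f_uf_v}$. The second claim follows by the Cauchy–Schwarz inequality:
$$\Big(\int\sqrt{f_uf_w}\Big)^2\le\int\sqrt{f_uf_v}\,\int f_w\sqrt{f_u/f_v}\le\Big(\int\sqrt{f_uf_v}\Big)^2.\qquad\square$$

**Proof of Lemma 2**

On $[B,\infty)$, the functions $z\mapsto d(B,z)$ and $z\mapsto d(-B,-z)$ are bounded, and they are nondecreasing by Lemma 1. Fix $M\ge B$ at which each is at least $4/5$ of its supremum.

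The function
$$(v,w)\mapsto\int f_v^2/f_w=\exp\{\psi(2a(v)-a(w))+2b(v)-b(w)\}$$
equals $1$ on the diagonal and is continuously differentiable in a neighborhood of it. By compactness and the mean value theorem, there is a $K$ such that, for large $n$, it is at most $1+K/n$ whenever $|v|\le M$ and $|w-v|\le1/n$. This proves (i). For the same $v$ and $w$,
$$d(v,w)^2\le\int(f_v-f_w)^2/f_w=\int f_v^2/f_w-1\le K/n,$$
so the triangle inequality gives (ii) when $|v|\le M$.

If $v>M$, then $u\le B\le M<v\le w$. The choice of $M$ and Lemma 1 give
$$d(u,w)\le d(u,B)+d(B,w)\le d(u,B)+\tfrac54d(B,v)\le\tfrac94d(u,v).$$
The case $v<-M$ is symmetric. $\square$

## APPENDIX B

**Proof of Theorem 3**

Write $p=RV$ and $s=n\epsilon_n^2\le n$, and take $n$ large throughout. Since $2\le V\le p\le V^2$, assumption (a) gives $p=o(s)$ and $p\log p=o(s)$. In particular, $p\le n$. Using (b) and $x\log(1/x)\to0$ as $x=p/s\to0$, we get
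$$p\log n=p\log(1/\epsilon_n^2)+p\log p+p\log(s/p)=o(s).\tag{2}$$
By (e), $\sum_h\|\tilde{\boldsymbol\gamma}_{0,h}\|\le G$ for a constant $G>0$. The Cauchy–Schwarz inequality then gives $|\alpha_0(\boldsymbol X)|\le\sum_{\boldsymbol k}\prod_{l=1}^D\|\tilde{\boldsymbol\gamma}_{0,k_l}\|\le G^D$. Let $K$ be the constant of Lemma 2 for $B=G^D$.

*Step 1: the grid.* Cut $[-n,n]^p$ into closed cubes of side $n^{-2D}$. A *block* is a set of parameters $\theta$ with $\boldsymbol\lambda$ fixed and $\boldsymbol\gamma$ ranging over one cube. By (2), the number of blocks is $2^R(2n^{2D+1})^p=e^{o(s)}$.

The sum defining $\alpha_\theta$ in (1) has $R|\mathcal K|\le n^D/D$ terms, and each varies by at most $Dn^{D-1}n^{-2D}$ over a block. Hence, for every block $Q$ and every $\boldsymbol X$,
$$I_Q(\boldsymbol X)=\{\alpha_\theta(\boldsymbol X):\theta\in Q\}\ \text{ is a compact interval of length at most }1/n.\tag{3}$$

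*Step 2: a bound for any set.* Let $L_\theta=\prod_{i=1}^n(g_\theta/g_0)(y_i|\boldsymbol X_i)$ and $Z=\int L_\theta\,\Pi(d\theta)$. Let $Q_0$ be a block containing $\theta_0$. Restricting to the event that every $\zeta_h$ equals $1$, and using (2),
$$\Pi(Q_0)\ge\frac{\{n^{-2D}\phi(G+1)\}^p}{(V+1)(1+R^\eta)^R}=e^{-o(s)}.$$
For $\theta\in Q_0$, (3) and Lemma 2(i) give $E_{g_0}L_\theta^{-1}\le(1+K/n)^n\le e^K$. By Jensen's inequality, $Z^{-1}\le\Pi(Q_0)^{-2}\int_{Q_0}L_\theta^{-1}\,\Pi(d\theta)$. Therefore $E_{g_0}Z^{-1}\le e^K/\Pi(Q_0)\le e^{o(s)}$.

Now take any measurable set $S$ of parameters and any positive statistic $T$. A probability is at most its cube root, so
$$\Pi(S\mid\mathcal D_n)\le\Big\{Z^{-1}\cdot T\cdot\int_S\frac{L_\theta}{T}\,\Pi(d\theta)\Big\}^{1/3}.$$
Hölder's inequality for the three factors and Fubini's theorem yield
$$E_{g_0}\Pi(S\mid\mathcal D_n)\le e^{o(s)}\Big\{E_{g_0}T\cdot\int_SE_{g_\theta}T^{-1}\,\Pi(d\theta)\Big\}^{1/3},\tag{4}$$
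where the factor $e^{o(s)}$ does not depend on $S$ or $T$.

*Step 3: rounding toward the truth.* Let $Q$ be a block that meets $A=\{\theta:d_H(g_\theta,g_0)>4\epsilon_n\}$. Let $\beta(\boldsymbol X)$ be the point of $I_Q(\boldsymbol X)$ nearest to $\alpha_0(\boldsymbol X)$. It is continuous in $\boldsymbol X$, because the endpoints of the interval are. Put $g_Q(y|\boldsymbol X)=f_{\beta(\boldsymbol X)}(y)$. For every $\theta\in Q$ and every $\boldsymbol X$, the value $\beta$ lies between $\alpha_0$ and $\alpha_\theta$, and $|\alpha_\theta-\beta|\le1/n$.

Apply Lemma 2(ii) at some $\theta\in Q\cap A$ and take norms in $L_2(\nu_{\boldsymbol X})$. This gives
$$4\epsilon_n<\tfrac94d_H(g_Q,g_0)+\sqrt{K/n}.$$
Since $s\to\infty$, we have $\sqrt{K/n}\le\epsilon_n/16$ for large $n$, and so $d_H(g_Q,g_0)\ge\frac74\epsilon_n$.

Choose $T=\prod_{i=1}^n\sqrt{(g_Q/g_0)(y_i|\boldsymbol X_i)}$. By Lemma 1 and independence, for every $\theta\in Q$,
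$$E_{g_\theta}T^{-1}\le E_{g_0}T=\big\{1-\tfrac12d_H(g_Q,g_0)^2\big\}^n\le e^{-49s/32}.$$
Thus (4) gives $E_{g_0}\Pi(Q\mid\mathcal D_n)\le e^{-49s/48+o(s)}$, uniformly over the blocks that meet $A$.

*Step 4: summation.* The parameters that lie in no block have some $|\gamma_h^{(r)}|>n$, so their prior mass is at most $2pe^{-n^2/2}$. Apply (4) to this set with $T=1$, and add the bounds for the at most $e^{o(s)}$ blocks that meet $A$. Since $s\le n$,
$$E_{g_0}\Pi(A\mid\mathcal D_n)\le e^{o(s)}\big(e^{-49s/48}+e^{-n^2/6}\big)<e^{-s}$$
for all large $n$. $\square$

## REFERENCES

Baraud, Y. and Chen, J. (2020) Robust estimation of a regression function in exponential families. *arXiv:2011.01657*.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. *The Annals of Statistics*, **28**, 500–531.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015) Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, **9**, 1645–1712.

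Guha, S. and Rodriguez, A. (2018) Bayesian regression with undirected network predictors with an application to brain connectome data. *arXiv:1803.10655*.

Guhaniyogi, R. (2017) Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors. *Journal of Multivariate Analysis*, **160**, 157–168.

Guhaniyogi, R. and Guha, S. (n.d.) Convergence rate for predictive densities of Bayesian generalized linear models with a scalar response and symmetric tensor predictor. Manuscript.

Jiang, W. (2007) Bayesian variable selection for high dimensional generalized linear models: convergence rates of the fitted densities. *The Annals of Statistics*, **35**, 1487–1511.

Jiang, W. (2014) Some simple formulas for posterior convergence rates. *International Scholarly Research Notices*, **2014**, Article 469340.

Karlin, S. and Rubin, H. (1956) The theory of decision procedures for distributions with monotone likelihood ratio. *The Annals of Mathematical Statistics*, **27**, 272–299.

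Suzuki, T. (2014) Convergence rate of Bayesian tensor estimator: optimal rate without restricted strong convexity. *arXiv:1408.3092*.

Walker, S. G. (2004) New approaches to Bayesian consistency. *The Annals of Statistics*, **32**, 2028–2043.

Walker, S. G., Lijoi, A. and Prünster, I. (2007) On rates of convergence for posterior distributions in infinite-dimensional models. *The Annals of Statistics*, **35**, 738–746.
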